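# A Sharp Separation Threshold for Identifying Equivalence Set Restricted Latent Class Models

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

An equivalence set restricted latent class model (ESRLCM) lets classes share response probabilities in an arbitrary pattern. Bowers and Culpepper proved generic identifiability when the items split into three blocks that each distinguish all classes. We prove it under a strictly weaker hypothesis, and we find how many items must separate each pair of classes to guarantee it. If items have $m$ levels and every two classes differ on at least $d$ items, then every pattern of restrictions with at most
$$\Big(1-3\sqrt{m^3/d}\Big)\frac{m^d}{1+(m-1)d}$$
classes is generically identifiable. For fixed $m$ this is asymptotically optimal, including the leading constant. The three-block condition cannot give such a guarantee beyond $m^{(d-1)/2}$ classes.

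## 2 Introduction

A latent class model describes $J$ categorical items, where item $j$ has $m_j\ge2$ levels, through a hidden class in $\mathbb Z_C:=\{1,\dots,C\}$. Class $c$ has prior probability $\pi_c$ and answers item $j$ according to a probability vector $\theta_{cj}$. Responses are independent within a class, so
$$P(X_1=a_1,\dots,X_J=a_J)=\sum_{c\in\mathbb Z_C}\pi_c\prod_{j\in\mathbb Z_J}\theta_{cj}(a_j).\tag{1}$$
The ESRLCM of Bowers and Culpepper (2024) adds constraints $\theta_{cj}=\theta_{c'j}$, chosen separately for each item.

Two lines of work bear on the identifiability of this model. The first groups the items into three blocks, usually in order to apply the theorem of Kruskal (1977). Allman et al. (2009) did this for unrestricted models. Block conditions for attribute-based restrictions appear in Gu and Xu (2020, 2021), with later developments in Culpepper (2023) and Liu and Culpepper (2024). The closest result to ours is Theorem 2 of Bowers and Culpepper (2024), which permits arbitrary equivalence sets. Its first two blocks must each have at least $C$ response patterns, so $C$ stays below the square root of the size of the contingency table.

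The second line uses secant varieties and comes close to the parameter count (Bocci et al., 2014; Casarotti and Mella, 2023; Taveira Blomenhofer and Casarotti, 2023). For unrestricted models these results have smaller error terms than ours. However, they discard an unspecified null set of unrestricted parameters. An ESRLCM with even one constraint is itself a null set, so they do not apply to it.

We obtain bounds of the second kind under arbitrary equality constraints. The contributions are these.

1. We strictly weaken the hypothesis of Bowers and Culpepper. Their condition is needed only for a subset of the classes, which may be empty. The other classes need only satisfy an inequality that can be checked in polynomial time (Theorem 1).
2. We prove a condition on the pairwise distances between classes whose constant is asymptotically optimal (Theorem 2).
3. We determine the number of separating items that guarantees identifiability. The answer is within two items for every $C$, and is exact for a set of $C$ of density one (Corollary 1).
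4. We show that the same conditions generically identify the equivalence sets themselves (Corollary 2).

Section 3 recalls the model and the earlier theorem, and Section 4 introduces separating items. Section 5 states the results with examples, and Section 6 discusses their limits. Proofs are in the appendices.

## 3 Equivalence Set Restrictions

This section fixes terminology, following Bowers and Culpepper (2024).

**Definition 1 (Base classes).** A *base class matrix* $\boldsymbol B$ has $C$ rows and $J$ columns. The *equivalence sets* of item $j$ are the nonempty sets $E_{jb}=\{c:B_{cj}=b\}$. Each has its own probability vector $\theta'_{bj}$, and $\theta_{cj}=\theta'_{bj}$ for $c\in E_{jb}$.

We write $\theta_c=(\theta_{c1},\dots,\theta_{cJ})$ and $\omega=(\pi,\theta')$. The parameter space $\Omega_{\boldsymbol B}$ is a product of simplices, equipped with Lebesgue measure. The distribution (1) is denoted $P_{\boldsymbol B}(\omega)$.

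**Definition 2 (Generic identifiability).** The model is *generically identifiable* if the following holds for almost every $\omega\in\Omega_{\boldsymbol B}$. For every $\hat\omega\in\Omega_{\boldsymbol B}$ with $P_{\boldsymbol B}(\hat\omega)=P_{\boldsymbol B}(\omega)$, the pairs $(\hat\pi_c,\hat\theta_c)$ are a permutation of the pairs $(\pi_c,\theta_c)$.

**Definition 3 (Tripartition condition).** A base class matrix satisfies the *tripartition condition* if its items can be partitioned into $\mathcal J_1,\mathcal J_2,\mathcal J_3$ so that:

1. For $k=1,2$, the base classes of each item $j\in\mathcal J_k$ can be merged into at most $m_j$ groups in such a way that the merged rows, restricted to $\mathcal J_k$, are distinct.
2. The original rows, restricted to $\mathcal J_3$, are distinct.

We regard the condition as satisfied when there is at most one row.

Bowers and Culpepper proved that this condition implies generic identifiability. They also list the requirement $\prod_{j\in\mathcal J_k}m_j\ge C$ for $k=1,2$, which follows from part 1. If all items have $m$ levels and $C\ge2$, the condition therefore forces
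$$C\le m^{\lfloor (J-1)/2\rfloor}.\tag{2}$$

## 4 Separating Items

Our inequalities depend on $\boldsymbol B$ only through the items on which two classes differ.

**Definition 4 (Separation).** The *separating items* of classes $c\ne c'$ form the set $D_{cc'}=\{j:B_{cj}\ne B_{c'j}\}$. Their *distance* is $d_{cc'}=|D_{cc'}|$, and $d(\boldsymbol B)=\min_{c\neq c'}d_{cc'}$.

**Definition 5 (Weights).** For a set of items $D$ and an integer $s\ge0$, let
$$h(D)=\frac{1+\sum_{j\in D}(m_j-1)}{\prod_{j\in D}m_j},\qquad h_m(s)=\frac{1+(m-1)s}{m^s},\qquad H_m(s)=\frac1{h_m(s)}.$$

The weight $h(D)$ does not increase when an item is added to $D$ or when some $m_j$ is increased. Hence $h(D)\le h_m(s)$ if $|D|\ge s$ and every item has at least $m$ levels.

**Remark 1 (The counting obstruction).** The unrestricted model with $d$ items of $m$ levels has $d(\boldsymbol B)=d$. It has $C(1+(m-1)d)-1$ free parameters, while its contingency table has $m^d-1$. If $C>H_m(d)$, the constant rank theorem shows that an open set of parameters has infinite fibers, so the model is not generically identifiable. Thus distance $d$ cannot guarantee identifiability for more than $H_m(d)$ classes.

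## 5 Identifiability

We begin with a condition for arbitrary numbers of response levels. The case $C_0=C$ is the theorem of Bowers and Culpepper. The case $C_0=0$ involves no tripartition and no merging.

**Theorem 1 (Generic identifiability of ESRLCMs).** *Let $J\ge2$. Suppose that the classes can be ordered so that, for some $0\le C_0\le C$:*

1. *The first $C_0$ rows of $\boldsymbol B$ satisfy the tripartition condition.*
2. *For each class $c>C_0$ and each set $I$ of two items,*
$$\sum_{c'<c}h(D_{cc'}\setminus I)<1.\tag{3}$$

*Then the model is generically identifiable. In particular, this holds if every item has at least $m$ levels, $d(\boldsymbol B)\ge d\geq 2$, and $C-1<H_m(d-2)$.*

*Proof.* See Appendix A. ∎

**Example 1.** Take $J=10$ binary items and $C=20$ classes, indexed by $(s,u)\in\{0,1\}\times\mathbb Z_{10}$. Let
$$B_{(s,u),j}=1+\big((u+sj)\bmod 10\big).$$
Each item ties the classes together in ten pairs. Each class is at distance $10$ from nine classes and at distance $9$ from the other ten. In any order, the sum in (3) is at most
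$$9\,h_2(8)+10\,h_2(7)=\tfrac{241}{256}.$$
So the model is generically identifiable.

The tripartition condition fails by (2). No other choice of three nonempty blocks meets Kruskal's inequality either: the three Kruskal ranks total at most $20+16+2=38$, and $42$ is needed. △

**Example 2.** Index $J=32$ binary items by the elements of the field $\mathbb F_{32}$. Index the classes by the polynomials $p$ of degree at most three over this field, and let $p(j)$ be the base class of $p$ on item $j$. Each item has only $32$ base classes, while $C=2^{20}$ and $d(\boldsymbol B)=29$. Since $H_2(27)>2^{22}$, the model is generically identifiable. Inequality (2) allows only $2^{15}$ classes. △

A suitable order can be found greedily. Repeatedly delete any class that satisfies (3), for all $I$, with the sum taken over the other remaining classes. This takes polynomial time.

The classes that survive lie among the first $C_0$ classes of every valid order, since otherwise the last survivor in that order could be deleted. The tripartition condition passes to subsets of rows. Hence Theorem 1 applies exactly when the survivors, if there are any, satisfy that condition.

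**Table 1.** Numbers of classes for which distance $d$ guarantees generic identifiability with binary items.

| $d$ | Tripartition condition, at most | Theorem 1 | Upper limit from Remark 1 |
|---:|---:|---:|---:|
| 10 | 16 | 29 | 93 |
| 15 | 128 | 586 | 2,048 |
| 20 | 512 | 13,798 | 49,932 |
| 30 | 16,384 | 9,256,396 | 34,636,833 |

*Note.* The second column is (2) for the unrestricted model with $J=d$.

Theorem 1 is within a factor $m^2$ of the counting obstruction. Our main theorem closes this gap asymptotically.

**Theorem 2 (Sharp separation bound).** *Let $C\ge2$, let every item have at least $m\ge2$ levels, and let $d=d(\boldsymbol B)\ge1$. The model is generically identifiable if, for every class $c$,*
$$\sum_{c'\ne c}\frac{1+(m-1)d_{cc'}}{m^{d_{cc'}}}\ \le\ 1-3\sqrt{m^3/d}.\tag{4}$$

*Proof.* See Appendix B. ∎

The right side of (4) cannot be replaced by $1$, for any $m$ and $d$. The model of Remark 1 with $C=\lfloor H_m(d)\rfloor+1$ would be a counterexample.

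**Corollary 1 (The threshold).** *Fix $m\ge2$, and consider all ESRLCMs whose items have at least $m$ levels, with any number of items.*

1. *Let $C^*(d)$ be the largest integer such that every model with $d(\boldsymbol B)\ge d$ and at most $C^*(d)$ classes is generically identifiable. Then*
$$\Big(1-3\sqrt{m^3/d}\Big)H_m(d)\ \le\ C^*(d)\ \le\ H_m(d).$$
2. *For $C\ge2$, let $d^*(C)$ be the least $d$ such that every model with $C$ classes and $d(\boldsymbol B)\ge d$ is generically identifiable. Let $d_0(C)$ be the least $d$ with $H_m(d)\ge C$. Then*
$$d_0(C)\le d^*(C)\le d_0(C)+2.$$
*Moreover, $d^*(C)\le d_0(C)+1$ for all large $C$, and $d^*(C)=d_0(C)$ for a set of $C$ of natural density one.*

*Proof.* See Appendix C. ∎

Thus, among models with a given minimum distance, the unrestricted model with that many items is asymptotically the hardest to identify.

In applications $\boldsymbol B$ is estimated, so we also compare different base class matrices.

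**Corollary 2 (Unknown equivalence sets).** *Let $\boldsymbol B$ satisfy the hypotheses of Theorem 1 or Theorem 2. Let $\hat{\boldsymbol B}$ be any base class matrix on the same items with at most $C$ rows. There are null sets $N\subset\Omega_{\boldsymbol B}$ and $\hat N\subset\Omega_{\hat{\boldsymbol B}}$ with the following property. If $\omega\notin N$, $\hat\omega\notin\hat N$ and $P_{\boldsymbol B}(\omega)=P_{\hat{\boldsymbol B}}(\hat\omega)$, then the two models have the same number of classes, and their parameters and equivalence sets agree up to relabeling.*

*If $\hat{\boldsymbol B}$ has no more free parameters than $\boldsymbol B$, one may take $\hat N=\emptyset$.*

*Proof.* See Appendix C. ∎

## 6 Concluding Remarks

Pairwise separation on $\log_mC+\log_m\log_mC+O(1)$ items identifies an ESRLCM generically, whatever its equivalence sets. For most $C$, the exact number of separating items needed for this guarantee is given by counting parameters.

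The results have three limits. First, the threshold is sharp over all matrices of a given distance, but our conditions are not necessary for each individual matrix. Second, Theorem 2 has content only for $d>9m^3$, so Theorem 1 is the useful statement for short tests. Third, Kruskal's theorem, where it applies, excludes every competing $C$-class model. For competitors with more free parameters, Corollary 2 leaves a null set of exceptions, and we do not know whether that set can be removed.

## Appendix A. Identifiability – Ordered Classes

We first collect notation and earlier results, and then prove two lemmas used for both theorems.

Comparing two decompositions through the tangent space of the model is a standard method for secant varieties; see Chiantini and Ottaviani (2012). Adding relative dimensions, as in Lemma 2, is the union bound for subspaces familiar from quantum satisfiability; see Ambainis et al. (2012). Hamming balls, whose relative volume is $h_m$, have been used to compute dimensions of mixture models by Draisma (2008) and Montúfar and Morton (2015), among others.

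### A.1 Definitions and Past Work

Let $V_j=\mathbb R^{m_j}$, $V_D=\bigotimes_{j\in D}V_j$ and $V=V_{\mathbb Z_J}$. The *relative dimension* of a subspace $U$ of $V$ or $V^*$ is $\operatorname{rd}U=\dim U/\dim V$.

Let $A_j\subset V_j$ consist of the vectors with entry sum one, and $V_j^0\subset V_j$ of those with entry sum zero. Put $\mathcal X=\prod_jA_j$. For $x\in\mathcal X$ and $\nu\in\prod_jV_j^0$, write
$$t(x)=x_1\otimes\cdots\otimes x_J,\qquad \partial_\nu t(x)=\sum_jx_1\otimes\cdots\otimes\nu_j\otimes\cdots\otimes x_J.$$
The tensors $t(x)$ span $V$, so we may identify $f\in V^*$ with the polynomial $f(x)=\langle f,t(x)\rangle$ on $\mathcal X$.

**Definition 6 (Tangent spaces).** Let $T(x)$ be the space of tensors $\tau=\mu t(x)+\partial_\nu t(x)$ with $\mu\in\mathbb R$. Since $V_j=\mathbb Rx_j\oplus V_j^0$, the tensor $\tau$ determines $\mu$ and $\nu$. Its *support* is $\{j:\nu_j\ne0\}$. The subspace of tensors with support in $K$ is $T_K(x)$. We abbreviate $t_c=t(\theta_c)$ and $T_c=T(\theta_c)$.

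**Definition 7 (Enlargements).** For item sets $D$ and $K$, let $T^D_{K\cap D}(x)\subseteq V_D$ be the same construction using only the items in $D$. Put
$$U_{D,K}(x)=T^D_{K\cap D}(x)\otimes V_{\mathbb Z_J\setminus D}.$$

This space contains $T_K(x)$, depends only on $(x_j)_{j\in D}$, and has relative dimension
$$h(D,K):=\frac{1+\sum_{j\in K\cap D}(m_j-1)}{\prod_{j\in D}m_j}.$$
In particular $h(D,\mathbb Z_J)=h(D)$.

The purpose of the enlargement is the following. The base class vectors $\theta_{c1},\dots,\theta_{cJ}$ are free parameters, but varying them also moves every class tied to $c$. The space $U_{D,K}(\theta_{c'})$ does not move, provided that $D\subseteq D_{cc'}$.

Throughout the appendices we drop the constraint $\sum_c\pi_c=1$, and write $P(\omega)=P_{\boldsymbol B}(\omega)=\sum_c\pi_ct_c$. Our conclusions are invariant under positive scaling of $\pi$, so proving them almost everywhere on this cone proves them almost everywhere on the original space.

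Let $S(\omega)$ be the image of the derivative of $P$ at $\omega$. It consists of the tensors
$$\sum_c\tau_c,\qquad \tau_c=\mu_ct_c+\partial_{\nu_c}t(\theta_c),\qquad \nu_{cj}=\pi_c\,v_{B_{cj}j},\tag{5}$$
where $\mu_c\in\mathbb R$ and $v_{bj}\in V^0_j$ are arbitrary. Thus $S(\omega)\subseteq\sum_cT_c$.

Let $M_{\boldsymbol B}$ be the complex Zariski closure of the image of $P_{\boldsymbol B}$. It is an irreducible cone.

**Definition 8 (Rigidity).** A parameter $\omega$ with all $\pi_c>0$ is *rigid* if the following holds. Whenever
$$P(\omega)=\sum_{i=1}^n\hat\pi_i\,t(y_i),\qquad n\le C,\quad \hat\pi_i>0,\quad y_i\in\mathcal X,\quad t(y_i)\in S(\omega),\tag{6}$$
we have $n=C$, and the terms $\hat\pi_it(y_i)$ are a permutation of the terms $\pi_ct_c$.

A term $\hat\pi_it(y_i)$ determines $\hat\pi_i$ and $y_i$, through its entry sum and its marginals.

**Theorem 3 (Kruskal, 1977).** *The Kruskal rank of a family of vectors is the largest $k$ such that any $k$ of them are linearly independent. Suppose that the Kruskal ranks of $(a_i)_{i\le n}$, $(b_i)_{i\le n}$ and $(e_i)_{i\le n}$ sum to at least $2n+2$. Then every expression of $\sum_ia_i\otimes b_i\otimes e_i$ as a sum of $n$ product tensors has these same terms, up to order.*

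### A.2 Two Lemmas

**Lemma 1.** *For almost every $\omega$, the following holds. If $M_{\hat{\boldsymbol B}}\subseteq M_{\boldsymbol B}$ and $P_{\hat{\boldsymbol B}}(\hat\omega)=P(\omega)$, then $t(\hat\theta_i)\in S(\omega)$ for every class $i$ of $\hat{\boldsymbol B}$. Consequently, if almost every $\omega$ is rigid, the model is generically identifiable.*

*Proof.* By generic smoothness in characteristic zero, for $\omega$ outside a proper algebraic subset, $P(\omega)$ is a smooth point of $M_{\boldsymbol B}$ with tangent space $S(\omega)\otimes\mathbb C$. Varying $\hat\pi_i$ alone shows that the line $s\mapsto P(\omega)+s\,t(\hat\theta_i)$ lies in $M_{\hat{\boldsymbol B}}$, and hence in $M_{\boldsymbol B}$. Its direction is real and tangent, so it belongs to $S(\omega)$.

For the last assertion, take $\hat{\boldsymbol B}=\boldsymbol B$ and omit any terms with $\hat\pi_i=0$ to obtain (6). ∎

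**Lemma 2 (Isolating one class).** *Let $J\ge2$. Fix a class $c$, a set $\mathcal C$ of other classes, and item sets $K_{c'}$ for $c'\in\mathcal C$. Suppose that, for every set $I$ of two items,*
$$\sum_{c'\in\mathcal C}h(D_{cc'}\setminus I,\,K_{c'})<1.$$
*Put $R=\sum_{c'\in\mathcal C}T_{K_{c'}}(\theta_{c'})$. Then, for almost every $\omega$:*

1. *$T_c\cap R=0$.*
2. *If $y\in\mathcal X$ and $t(y)\in T_c+R$, then $t(y)\in T_c$ or $t(y)\in R$.*

*Proof.* Write $x=\theta_c$ and hold all other base class vectors fixed. For a given $I$, the space
$$\sum_{c'\in\mathcal C}U_{D_{cc'}\setminus I,\,K_{c'}}(\theta_{c'})$$
contains $R$, does not depend on $x$, and has relative dimension less than one. It has the form $V_I\otimes U'$, where $U'$ is a proper subspace of $V_{\mathbb Z_J\setminus I}$.

Choose a nonzero functional $g_I$ on $V_{\mathbb Z_J\setminus I}$ that vanishes on $U'$. The polynomial $\langle g_I,\bigotimes_{l\notin I}x_l\rangle$ is not identically zero, so it is nonzero for almost every $x$. The set of $\omega$ admitting a functional with these two properties is semialgebraic, hence measurable, and by Fubini's theorem its complement is null. Fix $\omega$ in this set for every $I$, and scale each $g_I$ so that its value at $x$ is one.

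The contraction $G_I=\mathrm{id}\otimes g_I:V\to V_I$ annihilates $R$. For $I=\{j,k\}$ and $\tau=\mu t(x)+\partial_\nu t(x)$, we have
$$G_I\tau=\mu_I\,x_j\otimes x_k+\nu_j\otimes x_k+x_j\otimes\nu_k,\tag{7}$$
where $\mu_I$ is a scalar that equals $\mu$ if the support of $\tau$ lies in $I$.

If $\tau\in R$, then (7) vanishes for every $I$. This gives $\nu=0$ and then $\mu=0$, proving part 1.

For part 2, suppose that $t(y)-\tau\in R$ with $\tau\in T_c$. We may assume $\tau\ne0$. The matrix $G_I\tau=G_It(y)$ is a multiple of $y_j\otimes y_k$. But (7) has rank two if $\nu_j$ and $\nu_k$ are both nonzero. So the support of $\tau$ lies in $\{j\}$ for some item $j$.

For each $k\ne j$, expression (7) is now the nonzero matrix $(\mu x_j+\nu_j)\otimes x_k$. Hence $y_k$ is proportional to $x_k$, and so equals it. Thus $y$ differs from $x$ in at most one item, and $t(y)\in T_c$. ∎

### A.3 Proof of Theorem 1

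For each $c>C_0$, apply Lemma 2 with $\mathcal C=\{1,\dots,c-1\}$ and all $K_{c'}=\mathbb Z_J$. Put $R_0=\sum_{c\le C_0}T_c$. For almost every $\omega$, part 1 shows that the sum
$$R_0\oplus T_{C_0+1}\oplus\cdots\oplus T_C\tag{8}$$
is direct. Part 2, applied for $c=C,C-1,\dots,C_0+1$, shows that every $t(y)$ in (8) lies in a single summand.

Let $P_0=\sum_{c\le C_0}\pi_ct_c$. We claim that, almost everywhere, any expression of $P_0$ as a sum of product tensors has at least $C_0$ terms, and that the expression with $C_0$ terms is unique. This is clear for $C_0\le1$.

For $C_0\ge2$ we use the argument of Bowers and Culpepper. For $k=1,2$, on each item of $\mathcal J_k$, assign distinct unit vectors to the merged base classes. The tensors $\bigotimes_{j\in\mathcal J_k}\theta_{cj}$, $c\le C_0$, become distinct unit tensors. Some maximal minor of this family is therefore a nonzero polynomial, and the family is independent almost everywhere. On $\mathcal J_3$ the corresponding probability tensors are distinct almost everywhere, so their Kruskal rank is at least two. The flattening of $P_0$ along $\mathcal J_1$ then has rank $C_0$, which gives the lower bound. Theorem 3 gives uniqueness.

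Now consider a representation (6), and group its terms by the summands of (8). The group in $R_0$ sums to $P_0$, so it has at least $C_0$ terms. The group in $T_c$ sums to $\pi_ct_c\ne0$, so it has at least one term. Since $n\le C$, all these bounds are equalities, and the terms are the original ones. Thus almost every $\omega$ is rigid, and Lemma 1 applies.

For the final assertion of the theorem, take $C_0=0$ and use $h(D_{cc'}\setminus I)\le h_m(d-2)$. ∎

## Appendix B. Identifiability – The Sharp Bound

Lemma 2 loses a factor of about $m^2$ by setting two items aside. This loss is affordable when the tangent vectors have small supports. We rule out large supports separately, by showing that they force too many polynomials to satisfy one differential equation.

Until Section B.4, every item has exactly $m$ levels.

### B.1 Preliminary Lemmas

The first lemma is a linear-algebraic analogue of the Littlewood–Offord bound of Erdős (1945). It uses the following case of a theorem of Gottlieb (1966): the inclusion matrix of the $(i-1)$-subsets against the $i$-subsets of a finite set has full rank over $\mathbb R$.

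**Lemma 3.** *Let $\mathcal L$ be a linear differential operator of order $e\in\{1,2\}$, with analytic coefficients near $x^0\in\mathcal X$. Suppose that its part of order $e$ at $x^0$ is $\partial_\nu^e$, where $\nu_j\ne0$ for exactly $k$ items. If $W\subseteq V^*$ is a subspace with $\mathcal Lf=0$ near $x^0$ for all $f\in W$, then*
$$\operatorname{rd}W\le\sqrt{2m/(k+1)}.$$

*Proof.* Let $K=\{j:\nu_j\ne0\}$. Choose affine coordinates $z_{j1},\dots,z_{j,m-1}$ on each $A_j$, centered at $x_j^0$, such that $\partial_\nu=\sum_{j\in K}\partial/\partial z_{j1}$. The space $V^*$ has a basis of monomials, obtained by choosing one of $1,z_{j1},\dots,z_{j,m-1}$ for each item. In particular $V^*$ is graded by degree.

The lowest homogeneous parts of the nonzero elements of $W$ span a space of dimension $\dim W$. If $f\in W$ has lowest part $f_a$, of degree $a\ge e$, then the Taylor component of $\mathcal Lf$ of degree $a-e$ is $\partial_\nu^ef_a$. Hence $\partial_\nu^ef_a=0$, which is also true when $a<e$. It follows that
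$$\dim W\le\dim\ker\partial_\nu^e\le2\dim\ker\partial_\nu,$$
with kernels taken in $V^*$.

Call $j\in K$ *active* in a monomial if the factor chosen there is $1$ or $z_{j1}$. Group the monomials by their set of active items and their factors at all other items. A group with $s$ active items spans a $\partial_\nu$-invariant space of dimension $2^s$. On this space $\partial_\nu$ acts between consecutive degrees by inclusion matrices. By Gottlieb's theorem, its kernel there has dimension
$$\sum_{i=0}^s\max\Big\{0,\binom si-\binom s{i-1}\Big\}=\binom s{\lfloor s/2\rfloor}\le\frac{2^s}{\sqrt{s+1}}.$$
For a uniformly chosen monomial, $s$ is binomial with parameters $k$ and $p=2/m$. We have $E[1/(s+1)]=(1-(1-p)^{k+1})/((k+1)p)$. Jensen's inequality now gives
$$\operatorname{rd}\ker\partial_\nu\le E\big[(s+1)^{-1/2}\big]\le\sqrt{\frac m{2(k+1)}},$$
and the result follows. ∎

**Lemma 4.** *Let $\mathcal S\subseteq\mathbb R^a\times\mathbb R^b$ be semialgebraic. If its projection to $\mathbb R^a$ is not null, then $\mathcal S$ contains the graph of an analytic map defined on a nonempty open subset of $\mathbb R^a$.*

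*Proof.* This is standard. A semialgebraic set is a finite union of analytic submanifolds (Bochnak et al., 1998, Section 2.9). One of these has a projection that is not null. By Sard's theorem, the projection is a submersion at some point of that submanifold. The implicit function theorem gives an analytic local section. ∎

### B.2 Independence of the Tangent Spaces

Assume (4), and set
$$\delta=\sqrt{m^3/d},\qquad r=\lfloor d/2\rfloor,\qquad k_0=d/(2m^2).$$
The left side of (4) is positive, so $d>9m^3\ge72$. Using $h_m(d)\le d\,m^{1-d}$ and $e^{-r/m}\le m/r\le3m/d$, we obtain
$$m^rh_m(d)\le 2d\,2^{-d/2}\le\frac1d,\qquad\qquad \frac1d+e^{-r/m}\le\frac{4m}d<\delta,\tag{9}$$
and
$$m^2\,\frac{1+(m-1)k_0}{1+(m-1)d}+3r\,m^2h_m(d)\ \le\ \frac12+\frac{m^2}d+12d^22^{-d}\ <\ 1.\tag{10}$$

Call a tangent vector *heavy* if its support has more than $k_0$ items. When $k>k_0$, Lemma 3 gives
$$\operatorname{rd}W<2\delta.\tag{11}$$

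**Lemma 5.** *For almost every $\omega$, the following holds for all choices of $\tau_c\in T_c$, $c\in\mathbb Z_C$, of which at most $3r$ are heavy. If $\sum_c\tau_c=0$, then every $\tau_c$ is zero. If $\sum_c\tau_c=t(y)$ with $y\in\mathcal X$, then $t(y)$ lies in some $T_c$.*

*Proof.* There are finitely many possible lists $(K_c)$ of supports, so we may fix one. For $c\ne c'$ and a set $I$ of two items,
$$h(D_{cc'}\setminus I,K_{c'})\le m^2\,h_m(d_{cc'})\,\frac{1+(m-1)\min(|K_{c'}|,d_{cc'})}{1+(m-1)d_{cc'}}.$$
Sum over $c'\ne c$. By (4), the classes with $|K_{c'}|\le k_0$ contribute at most the first term of (10). The other classes contribute at most the second term.

Lemma 2 therefore applies to every $c$, with $R_c=\sum_{c'\ne c}T_{K_{c'}}(\theta_{c'})$. Its first part gives the first claim. For the second claim, choose $c$ with $\tau_c\ne0$. Then $t(y)\notin R_c$, because $T_c\cap R_c=0$. Hence $t(y)\in T_c$. ∎

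As coordinates on $A_j$ we now use the first $m-1$ entries. The coordinates of $\omega$ are the $\pi_c$ and the coordinates of the vectors $\theta'_{bj}$.

**Definition 9 (Private coordinates).** Class $c$ *owns* the coordinate $\pi_c$. It also owns the coordinates of $\theta'_{bj}$ whenever $E_{jb}=\{c\}$. A coordinate is *private* if some class owns it.

**Lemma 6.** *Fix a class $c$ and a set $\xi$ of at most $r$ private coordinates, none owned by $c$. Fix the values of all coordinates except those in $\xi$ and those of $\theta_c$. There is a single subspace $U\subset V$, with*
$$\operatorname{rd}U\le1-3\delta+1/d,$$
*that contains $T_{c'}$ for every $c'\ne c$ and for all values of $\xi$ and $\theta_c$.*

*Proof.* Remove from $D_{cc'}$ each item $j$ for which $\theta_{c'j}$ has a coordinate in $\xi$. Call the remaining set $D'_{c'}$, and let $r_{c'}$ be the number of items removed. A private coordinate affects only its owner, so $\sum_{c'}r_{c'}\le r$.

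The space $U=\sum_{c'\ne c}U_{D'_{c'},\mathbb Z_J}(\theta_{c'})$ depends only on the fixed coordinates, and it contains each $T_{c'}$ with $c'\ne c$. Moreover,
$$\operatorname{rd}U\le\sum_{c'\ne c}m^{r_{c'}}h_m(d_{cc'})\le\sum_{c'\ne c}h_m(d_{cc'})+h_m(d)\sum_{c'\ne c}(m^{r_{c'}}-1).$$
The last sum is at most $m^r-1$. Apply (4) and (9). ∎

**Lemma 7.** *For almost every $\omega$, the sum $T_1+\dots+T_C$ is direct.*

*Proof.* By Lemma 5, it suffices to exclude relations $\sum_c\tau_c=0$ that have a heavy term. Suppose that such relations exist on a set of parameters that is not null. Fixing the supports and applying Lemma 4 gives a relation that depends analytically on $\omega$ in an open set, with $\tau_c$ heavy for a fixed class $c$.

Vary only $x=\theta_c$, and write $\tau_c=\mu(x)t(x)+\partial_{\nu(x)}t(x)$. Let $U$ be given by Lemma 6 with $\xi=\emptyset$. Then $\tau_c=-\sum_{c'\ne c}\tau_{c'}\in U$ for all $x$ in an open set. So every $f$ in the annihilator $W=U^\perp$ satisfies
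$$\mu(x)f(x)+\partial_{\nu(x)}f(x)=0.\tag{12}$$
But $\operatorname{rd}W\ge3\delta-1/d>2\delta$, which contradicts (11). ∎

### B.3 Product Tensors in the Tangent Space

For a relation $t(y)=\sum_c\tau_c$, the argument of Lemma 7 meets a difficulty: the point $y$ may move with $\theta_c$. We use private coordinates to compensate for this movement.

**Lemma 8.** *For almost every $\omega$, each tensor $t(y)\in S(\omega)$ with $y\in\mathcal X$ lies in some $T_c$.*

*Proof.* By Lemma 5, it suffices to show that almost no $\omega$ admits a relation $t(y)=\sum_c\tau_c$ of the form (5) with more than $3r$ heavy terms.

Suppose otherwise. By Lemma 4, there is an open set of interior parameters on which $y$, $\mu_c$ and $v_{bj}$ are analytic functions of $\omega$ satisfying such a relation, with constant supports $K_c$. We call $c$ heavy when $\tau_c$ is heavy.

Let $\rho$ be the largest rank, on this open set, of the Jacobian of $y$ with respect to the private coordinates. This rank is attained on a nonempty open subset. By Lemma 7, we can choose $\omega^0$ in that subset so that $\sum_cT_c$ is direct at $\omega^0$. All that follows takes place near $\omega^0$.

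Put $q=\min(\rho,r)$. Select $q$ coordinates of $y$, and a set $\xi$ of $q$ private coordinates, whose Jacobian minor is nonzero at $\omega^0$. Let $Z$ be the level set through $\omega^0$ of the selected coordinates of $y$. By the implicit function theorem, $Z$ is the graph of $\xi$ as an analytic function of all the other coordinates. If $q=0$, then $Z$ is the whole neighborhood.

For a class $c$ that owns no coordinate in $\xi$, define the *slice of $c$* as follows. Let $x=\theta_c$ vary freely near its initial value $x^0$, adjust $\xi$ to stay on $Z$, and fix all other coordinates. Let $U$ be the space from Lemma 6. On the slice we have analytic functions $y(x)$, $\mu(x)$ and $\nu(x)$, with $\nu_j(x)\neq0$ exactly for $j\in K_c$, such that
$$t(y(x))-\mu(x)t(x)-\partial_{\nu(x)}t(x)\in U.\tag{13}$$

*Case 1: $\rho\ge r$.* At most $r$ classes own a coordinate in $\xi$. Choose a heavy class $c$ that owns none, and consider its slice.

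Suppose that $q_j$ of the selected coordinates belong to $y_j$, so that $\sum_jq_j=r$. These coordinates are constant on $Z$. Thus $y_j$ stays in a fixed affine subspace of $A_j$ of dimension $m-1-q_j$, whose linear span $Y_j$ has dimension $m-q_j$. Hence $t(y(x))$ lies in the fixed space $Y=\bigotimes_jY_j$, and
$$\operatorname{rd}Y=\prod_j(1-q_j/m)\le e^{-r/m}.$$
By (13), every $f\in W=(U+Y)^\perp$ satisfies (12). By (9),
$$\operatorname{rd}W\ge3\delta-1/d-e^{-r/m}>2\delta.$$
This contradicts (11).

*Case 2: $\rho<r$.* Call distinct classes $c,c'$ *linked* if $B_{cj}=B_{c'j}$ for some $j\in K_c$. By (5), we then have
$$\nu_{cj}/\pi_c=\nu_{c'j}/\pi_{c'}\ne0.\tag{14}$$
In particular, being linked is symmetric. We first show that few classes have a link.

Hold $\theta'$ at its value in $\omega^0$ and vary only $\pi$. The spaces $T_c$ are then fixed and independent, so each $\nu_{cj}$ is a fixed linear function of $t(y)$. Taking a nonzero entry in (14) expresses $\pi_c/\pi_{c'}$ as a smooth function of $y$. Therefore every vector $\dot\pi$ in the kernel of $\partial y/\partial\pi$ at $\omega^0$ satisfies
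$$\dot\pi_c/\pi_c=\dot\pi_{c'}/\pi_{c'}\qquad\text{for all linked }c,c'.$$
All the $\pi_c$ are private, so this kernel has codimension at most $\rho$. The displayed equations for the edges of a spanning forest of the link graph are linearly independent. So the forest has at most $\rho$ edges, and at most $2\rho$ classes have a link.

At most $\rho$ classes own a coordinate in $\xi$. Since more than $3r$ classes are heavy, some heavy class $c$ has no link and owns no coordinate in $\xi$. Having no link means that $\{c\}$ is an equivalence set of every item $j\in K_c$. So the coordinates of $\theta_{cj}$ are private for all $j\in K_c$.

On the slice of $c$, consider the constant direction $\nu^0=\nu(x^0)$. Moving in this direction changes only private coordinates, namely those of $\theta_{cj}$ for $j\in K_c$ and those in $\xi$. It also keeps the $q=\rho$ selected coordinates of $y$ constant. Near $\omega^0$ the private Jacobian has rank $\rho$, so its selected rows span all its rows. It follows that
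$$\partial_{\nu^0}\,y(x)=0\qquad\text{for all $x$ near $x^0$.}$$

For $f\in W=U^\perp$, relation (13) reads $f(y(x))=\mu(x)f(x)+\partial_{\nu(x)}f(x)$. Applying $\partial_{\nu^0}$ gives
$$\partial_{\nu^0}\big(\mu(x)f(x)+\partial_{\nu(x)}f(x)\big)=0.$$
The second-order part of this operator at $x^0$ is $\partial_{\nu^0}^2$. Since $c$ is heavy, (11) applies. This contradicts $\operatorname{rd}W\ge3\delta-1/d>2\delta$. ∎

### B.4 Proof of Theorem 2

Suppose first that every item has exactly $m$ levels. Take an interior $\omega$ that satisfies the conclusions of Lemmas 7 and 8, and consider a representation (6). Each term lies in one of the independent spaces $T_c$, and the terms in $T_c$ sum to $\pi_ct_c\ne0$. Since $n\le C$, each $T_c$ contains exactly one term. So $\omega$ is rigid.

Now allow $m_j\ge m$. Pool the levels $m,\dots,m_j$ of each item into a single level, and mark pooled objects with a bar. The map $\omega\mapsto\bar\omega$ is affine and surjective. So for almost every $\omega$, the point $\bar\omega$ is rigid and the spaces $\bar T_c$ are independent.

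Pooling is linear on tensors and sends $P(\omega)$ to $\bar P(\bar\omega)$. By the chain rule it sends $S(\omega)$ into $\bar S(\bar\omega)$. Hence any representation (6) has $n=C$ and, after relabeling, satisfies $\hat\pi_c=\pi_c$ and $\bar y_c=\bar\theta_c$.

Fix an item $j$ and pool all the other items. This gives
$$\sum_c\pi_c\,(y_{cj}-\theta_{cj})\otimes\bigotimes_{l\ne j}\bar\theta_{cl}=0.$$
The tensors $\bigotimes_{l\ne j}\bar\theta_{cl}$ are linearly independent. Indeed, tensoring them with one fixed nonzero vector of $\mathbb R^m$ in position $j$ gives nonzero elements of the independent spaces $\bar T_c$. Therefore $y_{cj}=\theta_{cj}$ for all $c$ and $j$.

Thus almost every $\omega$ is rigid, and Lemma 1 completes the proof. ∎

## Appendix C. Proofs of the Corollaries

### C.1 Proof of Corollary 1

Write $H=H_m$ and $\varepsilon_d=3\sqrt{m^3/d}$. If $d(\boldsymbol B)\ge d$ and $C-1\le(1-\varepsilon_d)H(d)$, then (4) holds. A model with one class is always identifiable. These facts and Remark 1 prove part 1.

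Remark 1 also gives $d^*(C)\ge d_0(C)$, and the last assertion of Theorem 1 gives $d^*(C)\le d_0(C)+2$.

As $d\to\infty$, we have $H(d+1)/H(d)\to m$ and $\varepsilon_d\to0$. So $(1-\varepsilon_{d+1})H(d+1)\ge H(d)$ for large $d$. By part 1, $d^*(C)\le d_0(C)+1$ for large $C$.

Finally, if $d^*(C)>d_0(C)=d$, then part 1 gives $(1-\varepsilon_d)H(d)<C\le H(d)$. The number of such $C\le X$ is at most
$$\sum_{d=1}^{d_0(X)}\big(\varepsilon_dH(d)+1\big).$$
This is $o(H(d_0(X)))$, because $H$ grows geometrically and $\varepsilon_d\to0$. Since $H(d_0(X))\le mH(d_0(X)-1)<mX$, it is $o(X)$. ∎

### C.2 Proof of Corollary 2

Both theorems were proved by showing that almost every $\omega$ is rigid. Put in $N$ the parameters that are not rigid and the exceptional set of Lemma 1. Also put in $N$ the parameters at which two base classes of some item have equal response vectors.

Generic identifiability and the constant rank theorem give $\dim M_{\boldsymbol B}=\dim\Omega_{\boldsymbol B}$. There are three cases.

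1. *$M_{\boldsymbol B}\not\subseteq M_{\hat{\boldsymbol B}}$.* Some polynomial vanishing on $M_{\hat{\boldsymbol B}}$ is nonzero at $P(\omega)$ for almost every $\omega$. Add the remaining $\omega$ to $N$. Equality of the two distributions is then impossible, and we take $\hat N=\emptyset$.

2. *$M_{\boldsymbol B}\subsetneq M_{\hat{\boldsymbol B}}$.* By the same reasoning, the set $\hat N=\{\hat\omega:P_{\hat{\boldsymbol B}}(\hat\omega)\in M_{\boldsymbol B}\}$ is null, and equality is impossible outside it. Irreducibility gives
$$\dim\Omega_{\hat{\boldsymbol B}}\ge\dim M_{\hat{\boldsymbol B}}>\dim M_{\boldsymbol B}=\dim\Omega_{\boldsymbol B}.$$
So this case arises only when $\hat{\boldsymbol B}$ has more free parameters than $\boldsymbol B$.

3. *$M_{\boldsymbol B}=M_{\hat{\boldsymbol B}}$.* If the distributions agree, Lemma 1 and rigidity show that $\hat{\boldsymbol B}$ has $C$ rows and that the class parameters agree after relabeling. Distinct base classes have distinct response vectors at $\omega$. Hence every equivalence set of $\hat{\boldsymbol B}$ lies inside an equivalence set of $\boldsymbol B$ for the same item.

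   If some inclusion were strict, then $\hat{\boldsymbol B}$ would have more free parameters, and two of its base classes would have equal response vectors at $\hat\omega$. So we take $\hat N=\emptyset$ if $\hat{\boldsymbol B}$ has no more free parameters than $\boldsymbol B$. Otherwise we take $\hat N$ to be the null set of parameters with such a tie. ∎
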